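\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{bm}
\usepackage[colorlinks=false,pdfborder={0 0 0}]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\fl}{f{}l}
\DeclareMathOperator{\sign}{sign}
\newcommand*{\herm}{^{\mathsf H}}
\newcommand*{\fro}{\mathsf F}
\newcommand*{\macheps}{\bm u}
\newcommand*{\epsn}{\epsilon_{\textup{n}}}
\newcommand*{\epso}{\epsilon_{\textup{o}}}
\newcommand*{\epsB}{\epsilon_{\textup{B}}}
\newcommand*{\norm}[1]{\lVert#1\rVert}
\newcommand*{\abs}[1]{\lvert#1\rvert}

\begin{document}

\title{A short proof of the orthogonality bound for Householder reflections
with a non-standard inner product}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Householder orthogonalization in the inner product induced by a positive
definite matrix \(B\) forms a basis by applying \(k\) reflections to \(k\)
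nearly orthonormal vectors.
Shao proved that this adds \(O(k^2\kappa_2(B)\epsB)\) to the loss of
orthogonality, provided that inner products have backward error \(\epsB\),
the vectors are normalized to matching accuracy, and
\(18k\kappa_2(B)\epsB<1\).
We give a short proof of this theorem, with the explicit constant \(25\).
It consists of a telescoping sum and one lemma, which says that a computed
reflection almost preserves the inner product of any two vectors.
An example shows that these assumptions and the rounding model allow no
smaller power of \(k\).

\medskip\noindent\textbf{Keywords:}
Householder reflection, non-standard inner product, loss of orthogonality,
rounding error analysis

\medskip\noindent\textbf{AMS subject classifications (2020).} 65F25, 65G50
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Let \(\mathbb F\) be \(\mathbb R\) or \(\mathbb C\), and fix a Hermitian
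positive definite matrix \(B\in\mathbb F^{n\times n}\).
It defines the \emph{\(B\)-inner product} \(x\herm By\) and the
\emph{\(B\)-norm} \(\norm{y}_B=(y\herm By)^{1/2}\).
To orthogonalize \(X\in\mathbb F^{n\times k}\), \(k\leq n\), in this inner
product is to find an upper triangular \(R\) and a matrix \(Q\) with
\[
X=QR,\qquad Q\herm BQ=I_k.
\]
The task occurs in weighted least squares problems and in iterative methods for
generalized eigenvalue problems.
The quality of a computed basis \(\hat Q\) is measured by its \emph{loss of
orthogonality} \(\norm{\hat Q\herm B\hat Q-I_k}_2\).

One family of methods, which includes the Gram--Schmidt processes and
Cholesky-QR, takes linear combinations of the columns of \(X\).
Their rounding errors for general \(B\) are studied
in~\cite{LL2014,RTSK2012,YNYF2016}.
Another family goes back to Householder~\cite{Householder1958} and applies
reflections.
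Building on Trefethen's algorithm for functions~\cite{Trefethen2010},
Shao~\cite{Shao2021} developed a method of this kind for the \(B\)-inner
product, and He and Shao~\cite{HS2026} recently extended it to two-stage
orthogonalization.
Shao's method obtains \(\hat Q\) by applying \(k\) reflections to an initial
basis \(\hat U\), whose loss of orthogonality we denote by \(\epso\).
Suppose that inner products have backward error \(\epsB\), that the vectors
involved are normalized to matching accuracy, and that \(\epso\leq1\) and
\(18k\kappa_2(B)\epsB<1\), where
\(\kappa_2(B)=\norm{B}_2\norm{B^{-1}}_2\).
For the case that every reflection is applied to every column, the main result
of the stability analysis, \cite[Theorem~4]{Shao2021}, states that
\begin{equation}
\label{eq:goal}
\norm{\hat Q\herm B\hat Q-I_k}_2=\epso+O\bigl(k^2\kappa_2(B)\epsB\bigr).
\end{equation}

The usual way to prove such a bound is due to
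Wilkinson~\cite{Wilkinson1965}; see~\cite[Section~19.3]{Higham2002}, and
\cite{BKLO2026,CH2022} for mixed precision and probabilistic versions.
It has three stages.
Each computed reflection is written as an exact one plus a backward error
matrix.
A perturbation bound for matrix products then gives the distance from
\(\hat Q\) to an exactly transformed basis.
Finally, this distance is converted into a loss of orthogonality.
The proof in~\cite{Shao2021}, the only proof of~\eqref{eq:goal} known to us,
goes through these stages (Lemmas~5 and~6 and the end of the appendix there).
It also needs a separate induction for the effect of inexact normalization
(Lemma~1 and Theorem~3 there).

In this paper we prove~\eqref{eq:goal} without comparing \(\hat Q\) with any
exactly transformed basis.
We follow a single number, the inner product of two columns.
An exact reflection conserves this number, and a computed one changes it very
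little.
Adding up \(k\) changes bounds each entry of
\(\hat Q\herm B\hat Q-\hat U\herm B\hat U\), and~\eqref{eq:goal} follows at
once.
Backward error matrices for the reflections, products of perturbed matrices,
the conversion stage, and the separate treatment of normalization all
disappear.
The only outside tools are the triangle and Cauchy--Schwarz inequalities and
elementary properties of norms.

The ingredients have precedents.
Our error estimate for one reflection is in substance the classical one, given
for the \(B\)-norm in~\cite[Lemma~5]{Shao2021}; we derive it in a few lines.
Recurrences for the inner products of computed vectors are familiar from the
Lanczos process~\cite{Chen2026,Paige1976,Simon1984}.
An induction on the quadratic form, in matrix notation and for reflections
applied without rounding, appears in~\cite[Lemma~1]{Shao2021}.
Our observation is that, when carried out for one pair of vectors at a time,
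such an induction absorbs the rounding errors as well and proves the whole
theorem.

Section~\ref{sec:preliminary} fixes the notation for reflections, and
Section~\ref{sec:rounding} contains the complete proof of~\eqref{eq:goal}.
Section~\ref{sec:variants}, on which that proof does not depend, gives a
worst-case example and some variants.
We close with a few remarks in Section~\ref{sec:conclusions}.

\section{Householder reflections}
\label{sec:preliminary}

For a nonzero \(w\in\mathbb F^n\), define
\[
P=\frac{ww\herm B}{w\herm Bw},\qquad H=I_n-2P,
\]
and for \(w=0\) put \(P=0\) and \(H=I_n\).
We call \(H\) the \emph{exact reflection} associated with \(w\).
The Cauchy--Schwarz inequality and the identities \(P^2=P\) and
\(P\herm B=BP\) give
\begin{equation}
\label{eq:exact}
\norm{Py}_B\leq\norm{y}_B,\qquad (Hx)\herm B(Hy)=x\herm By.
\end{equation}

An implementation stores a vector \(\hat w\) of \(B\)-norm close to one and
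omits the denominator.
It replaces \(y\) by the vector \(y'\) computed from
\begin{equation}
\label{eq:step}
\hat\eta=\fl(\hat w\herm By),\qquad
\hat p=\fl(\hat w\hat\eta),\qquad
y'=\fl(y-2\hat p),
\end{equation}
where \(\fl(\cdot)\) denotes a floating-point result.
Given \(\hat w_1,\dotsc,\hat w_k\) and
\(\hat U=[\hat u_1,\dotsc,\hat u_k]\in\mathbb F^{n\times k}\), the
\emph{computed basis} \(\hat Q=[\hat q_1,\dotsc,\hat q_k]\) is obtained by
applying~\eqref{eq:step} to every column of \(\hat U\), with
\(\hat w=\hat w_k,\dotsc,\hat w_1\) in turn.
This is the matrix analyzed in~\cite[Theorem~4]{Shao2021}.
How the \(\hat w_i\)'s were produced from \(X\) is irrelevant to what follows.

\section{Numerical orthogonality}
\label{sec:rounding}

\subsection{Rounding models}
\label{subsec:models}

We work throughout with the models of~\cite[Section~5.1]{Shao2021}.
There is no overflow or underflow, each scalar operation has relative error at
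most \(\macheps\), and doubling is exact.
Inner products satisfy
\begin{equation}
\label{eq:innerprod}
\fl(v\herm By)=v\herm(B+\Delta B)y,\qquad
\norm{\Delta B}_2\leq\epsB\norm{B}_2,
\end{equation}
where \(\epsB\geq\macheps\) and \(\Delta B\) may depend on \(v\) and \(y\).
A vector \(v\) is called \emph{normalized} if
\(\abs{v\herm Bv-1}\leq\epsn\).
We assume that each Householder vector is normalized or zero; the latter case
can occur when \(X\) is rank deficient.

All errors will be expressed through
\[
\epsilon=\max\{\epsn,\kappa_2(B)\epsB\},\qquad \rho=1+\epsilon.
\]
Recall that
\(\norm{B^{-1}}_2^{-1}\norm{v}_2^2\leq\norm{v}_B^2\leq\norm{B}_2\norm{v}_2^2\).
Hence~\eqref{eq:innerprod} implies
\begin{equation}
\label{eq:scalar}
\abs{\fl(v\herm By)-v\herm By}
\leq\epsB\norm{B}_2\norm{v}_2\norm{y}_2
\leq\epsilon\norm{v}_B\norm{y}_B.
\end{equation}
Likewise, if each entry of \(z\) is the result of one scalar operation, then
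\begin{equation}
\label{eq:vector}
\norm{\fl(z)-z}_B
\leq\macheps\norm{B}_2^{1/2}\norm{z}_2
\leq\macheps\kappa_2(B)^{1/2}\norm{z}_B
\leq\epsilon\norm{z}_B.
\end{equation}

\subsection{Orthogonality of one computed reflection}

We first show that the map \(y\mapsto y'\), although not linear, almost
preserves inner products.

\begin{lemma}
\label{lem:step}
Let \(x'\) and \(y'\) be computed from \(x\) and \(y\) by~\eqref{eq:step} with
the same \(\hat w\).
Under the models of Section~\ref{subsec:models},
\[
\abs{(x')\herm By'-x\herm By}\leq(\rho^{14}-1)\norm{x}_B\norm{y}_B.
\]
\end{lemma}
\begin{proof}
Let \(P\) and \(H\) be associated with \(\hat w\), and let
\(\nu=\hat w\herm B\hat w\leq\rho\).
Since \(\hat w\hat\eta-Py=\hat w(\hat\eta-\hat w\herm By)+(\nu-1)Py\), we get
from~\eqref{eq:exact} and~\eqref{eq:scalar} that
\[
\norm{\hat w\hat\eta-Py}_B\leq(\epsilon\rho+\epsilon)\norm{y}_B
=(\rho^2-1)\norm{y}_B.
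\]
In particular \(\norm{\hat w\hat\eta}_B\leq\rho^2\norm{y}_B\).
By~\eqref{eq:vector}, rounding this vector adds at most
\(\epsilon\rho^2\norm{y}_B\), which raises the factor \(\rho^2-1\) to
\(\rho^3-1\).
Thus
\[
\norm{(y-2\hat p)-Hy}_B=2\norm{\hat p-Py}_B
\leq2(\rho^3-1)\norm{y}_B\leq(\rho^6-1)\norm{y}_B.
\]
In the same way, rounding \(y-2\hat p\) adds at most
\(\epsilon\rho^6\norm{y}_B\), so that
\begin{equation}
\label{eq:local}
\norm{y'-Hy}_B\leq(\rho^7-1)\norm{y}_B,\qquad
\norm{y'}_B\leq\rho^7\norm{y}_B.
\end{equation}
The same holds for \(x\).
Finally, \eqref{eq:exact} gives
\[
(x')\herm By'-x\herm By=(x'-Hx)\herm By'+(Hx)\herm B(y'-Hy),
\]
whose modulus is at most \((\rho^7-1)(\rho^7+1)\norm{x}_B\norm{y}_B\).
\end{proof}

\subsection{Orthogonality of the computed basis}

Summing Lemma~\ref{lem:step} over the reflections gives an entrywise bound,
which needs no smallness condition and no assumption on \(\hat U\).

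\begin{theorem}
\label{thm:entry}
Under the models of Section~\ref{subsec:models}, the computed basis satisfies
\[
\abs{\hat q_i\herm B\hat q_j-\hat u_i\herm B\hat u_j}
\leq(\rho^{14k}-1)\norm{\hat u_i}_B\norm{\hat u_j}_B,
\qquad(1\leq i,j\leq k).
\]
\end{theorem}
\begin{proof}
By~\eqref{eq:local}, the first \(t\) reflections increase the \(B\)-norm of a
column by a factor of at most \(\rho^{7t}\).
By Lemma~\ref{lem:step}, the next one therefore changes the inner product of
columns \(i\) and \(j\) by at most
\(\bigl(\rho^{14(t+1)}-\rho^{14t}\bigr)\norm{\hat u_i}_B\norm{\hat u_j}_B\).
The sum over \(t=0,\dotsc,k-1\) telescopes.
\end{proof}

Shao's theorem is now a matter of inserting the hypotheses.
The bound on \(\epsn\) below is the one adopted
in~\cite[Section~5.1]{Shao2021} and used in the appendix of that paper.

\begin{theorem}
\label{thm:main}
Under the models of Section~\ref{subsec:models}, suppose that the columns of
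\(\hat U\) are normalized and that
\[
18k\kappa_2(B)\epsB<1,\qquad
\epsn\leq\frac{\kappa_2(B)\epsB}{1-\kappa_2(B)\epsB}.
\]
Then, with \(\epso=\norm{\hat U\herm B\hat U-I_k}_2\),
\[
\bigl\lvert\norm{\hat Q\herm B\hat Q-I_k}_2-\epso\bigr\rvert
\leq\norm{\hat Q\herm B\hat Q-\hat U\herm B\hat U}_2
\leq25k^2\kappa_2(B)\epsB.
\]
\end{theorem}
\begin{proof}
The first inequality is the triangle inequality.
The hypotheses give \(\epsilon\leq\frac{18}{17}\kappa_2(B)\epsB\) and
\(k\epsilon<\frac1{17}\).
By convexity \(e^{14s}-1\leq22s\) on \([0,\frac1{17}]\), so
\(\rho^{14k}-1\leq22k\epsilon\).
Moreover \(\norm{\hat u_j}_B^2\leq\rho\leq\frac{18}{17}\).
By Theorem~\ref{thm:entry}, every entry of
\(\hat Q\herm B\hat Q-\hat U\herm B\hat U\) has modulus at most
\[
22\Bigl(\frac{18}{17}\Bigr)^2k\kappa_2(B)\epsB\leq25k\kappa_2(B)\epsB.
\]
The \(2\)-norm of a \(k\times k\) matrix is at most \(k\) times the largest
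modulus of its entries.
\end{proof}

This proves~\eqref{eq:goal} as a two-sided estimate, and without the hypothesis
\(\epso\leq1\).

\section{A worst-case example and variants}
\label{sec:variants}

\subsection{Dependence on the number of reflections}
\label{subsec:sharp}

Passing from the entries to the norm may look wasteful.
However, under the assumptions of Theorem~\ref{thm:main} the factor \(k^2\)
cannot be replaced by \(o(k^2)\).
Take \(n>k\), \(B=I_n\), \(\hat U=[e_1,\dotsc,e_k]\), and
\(\hat w_1=\dotsb=\hat w_k=e_{k+1}\), so that \(\epso=0\).
Let the vector operations in~\eqref{eq:step} be exact.
For a column \(y=e_j+se_{k+1}\) with \(s\) real, choose
\(\Delta B=\sign(s)\epsB e_{k+1}e_j\herm\) in~\eqref{eq:innerprod}, where
\(\sign(0)=1\).
Each reflection then replaces \(s\) by \(-s-2\sign(s)\epsB\).
All columns end with the same \(s\), of modulus \(2k\epsB\), and hence
\[
\norm{\hat Q\herm\hat Q-I_k}_2=ks^2=4k^3\epsB^2.
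\]
For \(\epsB=1/(20k)\) this equals \(k^2\epsB/5\).
The example concerns only what the rounding models permit.
We do not claim that an actual factorization in IEEE arithmetic attains it.

When \(k\kappa_2(B)\epsB\) is much smaller than one, the intermediate
inequalities in the appendix of~\cite{Shao2021} give more
than~\eqref{eq:goal}, namely a first-order term proportional to \(k^{3/2}\).
This refinement also follows from~\eqref{eq:local}.
Its proof, which is closer to the classical argument, is in the Appendix.

\begin{theorem}
\label{thm:fine}
Under the assumptions of Theorem~\ref{thm:main} and \(\epso\leq1\),
\[
\norm{\hat Q\herm B\hat Q-\hat U\herm B\hat U}_2
\leq29k^{3/2}\kappa_2(B)\epsB+100k^3\bigl(\kappa_2(B)\epsB\bigr)^2.
\]
\end{theorem}

\subsection{Other ways of applying the reflections}

The last step of Lemma~\ref{lem:step} and the proof of Theorem~\ref{thm:entry}
use nothing about the computation except~\eqref{eq:local}.
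They therefore cover two further situations.
We write \(P_i\) and \(H_i\) for the matrices associated with \(\hat w_i\).

First, suppose that the matrices \(\hat H_i=I_n-2\hat w_i\hat w_i\herm B\) are
applied without rounding, and let \(\hat H=\hat H_1\dotsm\hat H_k\).
Since \(\hat H_i-H_i=2(1-\hat w_i\herm B\hat w_i)P_i\),
estimate~\eqref{eq:local} holds with \(1+2\epsn\) in place of \(\rho^7\).
Thus, for every \(y\),
\[
\bigl\lvert\norm{\hat Hy}_B^2-\norm{y}_B^2\bigr\rvert\leq\beta\norm{y}_B^2,
\qquad
\beta=(1+2\epsn)^{2k}-1\leq4k\epsn(1+\epsn)^{4k-2},
\]
where the bound on \(\beta\) comes from the mean value theorem and
\(1+2\epsn\leq(1+\epsn)^2\).
Taking \(\norm{y}_2=1\), and then \(y=\hat Uc\) with \(\norm{c}_2=1\), we get
\[
\norm{\hat H\herm B\hat H-B}_2\leq\beta\norm{B}_2,\qquad
\norm{(\hat H\hat U)\herm B(\hat H\hat U)-I_k}_2\leq\epso+\beta(1+\epso).
\]
These inequalities imply the other two theorems of Shao's
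analysis~\cite[Theorems~2 and~3]{Shao2021}.

Second, the algorithms in~\cite{Shao2021} save work by not applying reflection
\(i\) to the columns \(j<i\), which at that moment still equal \(\hat u_j\).
Suppose that \(\epsilon\) is enlarged, if necessary, so that
\[
\abs{\hat w_i\herm B\hat u_j}\leq\epsilon\norm{\hat w_i}_B\norm{\hat u_j}_B,
\qquad(j<i).
\]
Then \(\norm{\hat u_j-H_i\hat u_j}_B\leq2\epsilon\norm{\hat u_j}_B\), so a
skipped column also satisfies~\eqref{eq:local}.
Theorem~\ref{thm:entry} remains valid with the enlarged \(\epsilon\).
We do not estimate how large this \(\epsilon\) has to be for the vectors that
the algorithms produce.

\section{Concluding remarks}
\label{sec:conclusions}

We have reproved Shao's bound on the loss of orthogonality, in the original
rounding models and under no additional hypothesis, by following one inner
product through the computation.
The argument also gives an entrywise bound with no smallness condition.
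Like the original theorem, it says nothing about the residual
\(X-\hat Q\hat R\), which depends on how the Householder vectors are generated.

\section*{Appendix---Proof of Theorem~\ref{thm:fine}}

Let \(Y_t\) be the matrix of columns after \(t\) reflections, so that
\(Y_0=\hat U\) and \(Y_k=\hat Q\).
Let \(H\) be the exact reflection at step \(t+1\).
By~\eqref{eq:local}, each column of \(Y_{t+1}-HY_t\) has \(B\)-norm at most
\((\rho^{7(t+1)}-\rho^{7t})\rho^{1/2}\).
Fix \(c\in\mathbb F^k\) with \(\norm{c}_2=1\), so that
\(\norm{c}_1\leq k^{1/2}\).
Since \(H\) preserves the \(B\)-norm,
\[
\bigl\lvert\norm{Y_{t+1}c}_B-\norm{Y_tc}_B\bigr\rvert
\leq\norm{(Y_{t+1}-HY_t)c}_B
\leq(\rho^{7(t+1)}-\rho^{7t})(k\rho)^{1/2}.
\]
Summing over \(t\) shows that \(\norm{\hat Qc}_B\) and \(\norm{\hat Uc}_B\)
differ by at most \(\gamma=(\rho^{7k}-1)(k\rho)^{1/2}\).
As \(\norm{\hat Uc}_B^2\leq1+\epso\leq2\), their squares differ by at most
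\(2\sqrt2\,\gamma+\gamma^2\).
Taking the maximum over \(c\) gives the same bound for the \(2\)-norm of the
Hermitian matrix \(\hat Q\herm B\hat Q-\hat U\herm B\hat U\).
Finally, \(e^{7s}-1\leq9s\) on \([0,\frac1{17}]\), and the bounds on
\(\epsilon\) and \(\rho\) in the proof of Theorem~\ref{thm:main} give
\[
\gamma\leq9\Bigl(\frac{18}{17}\Bigr)^{3/2}k^{3/2}\kappa_2(B)\epsB
\leq10k^{3/2}\kappa_2(B)\epsB.
\]
The theorem follows because \(20\sqrt2<29\).
\qed

\begin{thebibliography}{99}

\bibitem{BKLO2026}
P.~Benner, M.~K\"ohler, X.~Liu, and E.~Oktay.
Reduced and mixed-precision block Householder QR factorization.
arXiv:2610.38537, 2026.

\bibitem{Chen2026}
T.~Chen.
A simple stability analysis of the Lanczos algorithm in finite precision
arithmetic.
arXiv:2608.21268, 2026.

\bibitem{CH2022}
M.~P. Connolly and N.~J. Higham.
Probabilistic rounding error analysis of Householder QR factorization.
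MIMS EPrint 2022.5, University of Manchester, 2022.

\bibitem{HS2026}
Z.-A. He and M.~Shao.
On two-stage Householder orthogonalization.
arXiv:2602.14449, 2026.

\bibitem{Higham2002}
N.~J. Higham.
\emph{Accuracy and Stability of Numerical Algorithms}.
SIAM, Philadelphia, second edition, 2002.

\bibitem{Householder1958}
A.~S. Householder.
Unitary triangularization of a nonsymmetric matrix.
\emph{J. ACM}, 5:339--342, 1958.

\bibitem{LL2014}
B.~R. Lowery and J.~Langou.
Stability analysis of QR factorization in an oblique inner product.
arXiv:1401.5171, 2014.

\bibitem{Paige1976}
C.~C. Paige.
Error analysis of the Lanczos algorithm for tridiagonalizing a symmetric
matrix.
\emph{J. Inst. Math. Appl.}, 18:341--349, 1976.

\bibitem{RTSK2012}
M.~Rozlo\v{z}n\'{\i}k, M.~T\r{u}ma, A.~Smoktunowicz, and J.~Kopal.
Numerical stability of orthogonalization methods with a non-standard inner
product.
\emph{BIT}, 52:1035--1058, 2012.

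\bibitem{Shao2021}
M.~Shao.
Householder orthogonalization with a non-standard inner product.
arXiv:2104.04180, 2021.
Statement numbers refer to the version of August 2022.

\bibitem{Simon1984}
H.~D. Simon.
The Lanczos algorithm with partial reorthogonalization.
\emph{Math. Comp.}, 42:115--142, 1984.

\bibitem{Trefethen2010}
L.~N. Trefethen.
Householder triangularization of a quasimatrix.
\emph{IMA J. Numer. Anal.}, 30:887--897, 2010.

\bibitem{Wilkinson1965}
J.~H. Wilkinson.
\emph{The Algebraic Eigenvalue Problem}.
Clarendon Press, Oxford, 1965.

\bibitem{YNYF2016}
Y.~Yamamoto, Y.~Nakatsukasa, Y.~Yanagisawa, and T.~Fukaya.
Roundoff error analysis of the CholeskyQR2 algorithm in an oblique inner
product.
\emph{JSIAM Lett.}, 8:5--8, 2016.

\end{thebibliography}

\end{document}
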